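# Choice of Kernel and Optimal Rates in Nonlinear Canonical Correlation Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel canonical correlation analysis (CCA) is consistent, but its accuracy depends on a kernel and a regularization coefficient, and there are no labels with which to validate them. This paper gives a hold-out rule that chooses among arbitrary estimates of the first canonical function. When the conditional expectation operator is compact, the $L_2$ error of the rule is that of the best candidate, with leading constant one, plus an explicit remainder. Without compactness, a simpler rule has the same guarantee with a larger constant. We then determine, up to logarithmic factors, the minimax rate of nonlinear CCA for every pair of bounded convex symmetric function classes of dimension at least four. The rate for one canonical function is the rate of noisy regression in its own class plus the rate of noiseless interpolation in the class of the other.

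**Keywords:** canonical correlation analysis, kernel, cross-validation, oracle inequality, minimax rate

## 1. Introduction

Nonlinear canonical correlation analysis describes the dependence of two random variables $X$ and $Y$ by the most correlated pair of functions $f(X)$ and $g(Y)$. These functions can be estimated with smoothers (Breiman and Friedman, 1985), in reproducing kernel Hilbert spaces (RKHS; Bach and Jordan, 2002), or with neural networks (Andrew et al., 2013). Each method requires a class of functions to be chosen.

Fukumizu, Bach and Gretton (2007) proved that kernel CCA is consistent. They left open how to choose the kernel and the regularization coefficient, and whether cross-validation can be justified for this purpose. The difficulty is that the natural label for $f(X)$ is $g(Y)$, which is also unknown. Validating against an estimate of $g$ passes the error of that estimate on to $f$.

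The first purpose of this paper is to solve this selection problem. We construct a hold-out criterion that needs no accurate estimate of $g$, and prove an oracle inequality with leading constant one. The candidates may come from any kernels and coefficients, or from any other method.

The second purpose is to find the accuracy that a given choice of function classes permits. Suppose that $f$ lies in a class $\mathcal F$ and $g$ in a class $\mathcal G$, and let $\tau_k$ denote the largest scale at which a class shatters $k$ points. We prove that the minimax error for $f$ from $n$ observations is, up to logarithmic factors,

$$\max_{k\le n}\min\Big\{\tau_k(\mathcal F),\sqrt{k/n}\Big\}\;+\;\max_{k\le n}\ \tau_k(\mathcal G)\sqrt{k/n}.$$

This requires no smoothness, densities or Hilbert space structure.

Earlier rates for kernel CCA concern fixed kernels. Cai and Sun (2011) give upper bounds, and Fan and Lian (2016) give minimax rates in terms of the eigenvalues of the covariance operators. For Gaussian linear CCA with more observations than variables, Ma and Li (2020) show that the leading error term on one side does not involve the dimension of the other. Cross-validated correlation was proposed by Leurgans et al. (1993), and Wells et al. (2024) study such criteria empirically. Asymptotically optimal tuning has recently been obtained for linear ridge CCA in high dimensions (arXiv:2612.50207). We know of no published oracle inequality for the choice of kernel in CCA, and of no characterization of the rate for general classes.

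Several of our tools come from other problems. Weights of minimum norm that balance a class of functions are used by Javanmard and Montanari (2014), Zubizarreta (2015), and Hirshberg and Wager (2021). Testing along differences of candidates follows Yatracos (1985). Wang (2023) selects kernel ridge regressions without target labels by a related use of undersmoothing. Our lower bound combines sign mixtures like those of Robins et al. (2009) with the moment matching of Wu and Yang (2019). Aronow and Lopatto (2026) use moment matching for variance estimation under rough designs.

Section 2 defines the selection rules, Section 3 states the three main theorems, and Section 4 gives examples. The proofs are in Section 5. The Appendices contain the standard inequalities that we use and two lemmas for the lower bound.

## 2. Validation of Canonical Functions

Let $(X,Y)$ have law $P$ on a product $\mathcal X\times\mathcal Y$ of measurable spaces. For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(P)$, and $\|\cdot\|_\infty$ is the supremum norm. The positive constants $c$ and $C$ may change from line to line.

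### 2.1 CCA in $L_2$ Spaces and in RKHS

Define operators from $L_2(P_X)$ to $L_2(P_Y)$ by

$$Uh=E[h(X)\mid Y],\qquad Th=Uh-Eh .$$

The maximal correlation is $\rho=\|T\|$. We always assume that it is a simple and isolated singular value. Thus there are centered functions $f,g$ of unit norm and a gap $\Delta>0$ such that

$$Uf=\rho g,\qquad U^*g=\rho f,\qquad \|Th\|^2\le(\rho^2-\Delta)\|h\|^2+\Delta\langle h,f\rangle^2\quad\text{for all }h. \tag{1}$$

We also assume that $\|f\|_\infty\le B$ for a known $B$. Since the sign of $f$ is arbitrary, the loss of an estimate $a$ is

$$\ell(a)=\min\{\|a-f\|,\|a+f\|\}.$$

Let $\mathcal H_X,\mathcal H_Y$ be separable RKHS that have measurable kernels bounded by one and are dense in $L_2(P_X)$ and $L_2(P_Y)$. Write $\Sigma_{XX},\Sigma_{YY},\Sigma_{YX}$ for their covariance operators. The map $w\mapsto w-Ew$ from $\mathcal H_X$ to $L_2(P_X)$ has the polar decomposition $J_X\Sigma_{XX}^{1/2}$, where $J_X$ maps the closed range of $\Sigma_{XX}$ isometrically onto the centered functions. Hence the normalized cross-covariance operator is $V=J_Y^*TJ_X$, and it is compact exactly when $T$ is.

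Kernel CCA computes the singular vectors of the empirical operator

$$\widehat V=(\widehat\Sigma_{YY}+\varepsilon I)^{-1/2}\widehat\Sigma_{YX}(\widehat\Sigma_{XX}+\varepsilon I)^{-1/2}.$$

Fukumizu et al. (2007, Lemmas 6 and 7) show that, for compact $V$,

$$\|\widehat V-V\|\to0\ \text{ in probability}\qquad\text{if }\varepsilon\to0\text{ and }n^{1/3}\varepsilon\to\infty. \tag{2}$$

Held-out correlation cannot give an oracle inequality for $\ell$, even with unlimited validation data. To see this, let $(f',g')$ be a second canonical pair with correlation $\rho'>0$, and suppose that the available estimate of $g$ is $g+\theta g'$. The function most correlated with it is $f+\theta(\rho'/\rho)f'$. The criterion prefers this function to $f$ itself.

We shall instead test the equations

$$\langle Uh,Uf\rangle=\rho^2\langle h,f\rangle , \tag{3}$$

in which only functions of $X$ appear.

### 2.2 Function Classes and Balancing Weights

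A *class* is a convex symmetric set of measurable functions with values in $[-1,1]$ that contains the constant $1$. For measurability, we assume that every member is a pointwise limit of a sequence from a fixed countable subset. The complexity of a class $\mathcal G$ on $\mathcal Y$ is

$$R_n(\mathcal G)=\sup\ E\sup_{w\in\mathcal G}\frac1n\sum_{i=1}^n\epsilon_ia_iw(y_i).$$

Here the $\epsilon_i$ are independent random signs, and the outer supremum is over all points $y_i$ and all real $a_i$ with $\sum a_i^2=n$. In the rules below and in Theorems 1 and 2, any upper bound may be used in place of $R_n(\mathcal G)$.

We are given measurable candidates $f_1,\dots,f_M$, a class $\mathcal G$, and an i.i.d. validation sample independent of the candidates. The sample is divided into blocks $I_0,I_1,I_2$, each of size $n\ge2$. Put

$$s=\sqrt{3\log(Mn)/n},\qquad \beta=R_n(\mathcal G)+s .$$

Let $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ be the empirical inner product and norm on $I_1$.

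For a bounded function $h$ on $\mathcal X$, let $\gamma(h)\in\mathbb R^{I_2}$ be the vector of least Euclidean norm satisfying

$$\sup_{w\in\mathcal G}\Big|\frac1n\sum_{i\in I_2}\gamma_iw(Y_i)-\frac1n\sum_{i\in I_1}h(X_i)w(Y_i)\Big|\le24\beta\big(\|h\|_n+s\|h\|_\infty\big). \tag{4}$$

Set $\gamma(h)=0$ if there is no such vector. We estimate $\langle Uh,Uv\rangle$ by

$$\widehat Q(h,v)=\frac1n\sum_{i\in I_2}\gamma_i(h)\,v(X_i).$$

This statistic is linear in $v$. It need not be accurate for general $v$, because nothing is assumed about $Uv$. It is accurate at $v=f$ when $g$ is close to a multiple of a member of $\mathcal G$, since $Uf=\rho g$. For other $v$, the minimality of the weights gives an upper bound, which is enough to reject a poor candidate.

### 2.3 The Selection Rules

Truncate each candidate to $[-B,B]$, which does not increase its loss. Let $\mathcal C$ consist of the truncated candidates and their negatives. Standardize each member of $\mathcal C$ by its mean and standard deviation on $I_0$, discarding those whose standard deviation is below $1/2$. Call the resulting set $\mathcal A$. Its members are bounded by $4B$. If it is empty, both rules return zero.

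Define

$$\widehat\rho^{\,2}=\max_{b\in\mathcal A}\widehat Q(b,b),\qquad S(h,b)=\widehat\rho^{\,2}\langle h,b\rangle_n-\widehat Q(h,b).$$

The first rule chooses the function that least violates Eq. (3):

$$\bar f\in\arg\min_{b\in\mathcal A}\ \max_{h\in\mathcal A-\mathcal A}\frac{|S(h,b)|}{\|h\|_n+s}. \tag{5}$$

The second rule uses $\bar f$ to estimate differences of squared losses. Run kernel CCA on $I_0$ with a fixed pair of kernels as in Section 2.1 and with $\varepsilon=s^{1/2}$. Let $\widehat\sigma_1\ge\widehat\sigma_2\ge\cdots$ be the singular values of $\widehat V$, with right singular vectors $\widehat\phi_j$. Put $\widehat u_j=(\widehat\Sigma_{XX}+\varepsilon I)^{-1/2}\widehat\phi_j$, and let $\widehat c_j$ be the covariance of $h$ and $\widehat u_j$ on $I_0$. Define $\tilde h$ to be

$$\widehat\sigma_1^{-2}\Big\{h-\widehat c_1\widehat u_1+\sum_{j\ge2}\frac{\widehat\sigma_j^2}{\widehat\sigma_1^2-\widehat\sigma_j^2}\,\widehat c_j\widehat u_j\Big\} \tag{6}$$

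minus its mean on $I_0$. If $\widehat\sigma_1=\widehat\sigma_2$, set $\tilde h=0$. For $b,b'\in\mathcal C$ and $h=b-b'$, put

$$\widehat D(b,b')=\|b-\bar f\|_n^2-\|b'-\bar f\|_n^2+2S(\tilde h,\bar f).$$

The last term corrects for the error of $\bar f$. The second rule is

$$\widehat f\in\arg\min_{b\in\mathcal C}\ \max_{b'\in\mathcal C}\frac{\widehat D(b,b')}{\|b-b'\|_n+s}. \tag{7}$$

## 3. Main Theorems

For $v\in L_2(P_Y)$, let

$$K(v)=\inf\{t\beta+\|v-tw\|:\ t\ge0,\ w\in\mathcal G\}.$$

This is a seminorm, and $K(v)\le\|v\|$. Write

$$\ell_*=\min_{\lambda\le M}\ell(f_\lambda),\qquad \delta=K(g)+s .$$

If $g\in L\mathcal G$, then $\delta\le(L+1)(R_n(\mathcal G)+s)$. The rules do not need to know $L$.

The first theorem holds for every sample size and does not assume compactness.

**Theorem 1** *There is a constant $C$, depending only on $B$ and $\Delta$, such that with probability at least $1-C/n$,*

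$$\ell(\bar f)\le C(\ell_*+\delta).$$

Under the compactness assumption of Fukumizu et al. (2007), the leading constant can be reduced to one.

**Theorem 2** *Fix $P$ and $\mathcal G$. Assume that $T$ is compact and that the span of $\mathcal G$ is dense in $L_2(P_Y)$. Let $n\to\infty$ with $R_n(\mathcal G)\to0$, $\log M=o(n)$, and $\ell_*\to0$ in probability. Then*

$$\ell(\widehat f)\le(1+o_p(1))\,\ell_*+O_p(\delta).$$

Thus the rule does as well, up to $\delta$, as an oracle that knows $f$ and picks the nearest candidate. The error with which $g$ can be estimated does not enter. A candidate for $g$ is selected separately by exchanging the two variables.

To state the minimax result, define

$$\tau_k(\mathcal G)=\sup\big\{\tau:\ \text{the restriction of }\mathcal G\text{ to some }k\text{ points contains }[-\tau,\tau]^k\big\},$$

with value zero if there is no such positive $\tau$. This is the inverse of the fat-shattering dimension (Alon et al., 1997). The condition $\tau_4>0$ says that the span of the class has dimension at least four. Put

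$$r_n(\mathcal F)=\max_{k\le n}\min\{\tau_k(\mathcal F),\sqrt{k/n}\},\qquad \omega_n(\mathcal G)=\max_{k\le n}\tau_k(\mathcal G)\sqrt{k/n}.$$

Let $\mathcal P_L$ be the set of all laws satisfying Eq. (1) with $\Delta\ge1/L$, $f\in L\mathcal F$ and $g\in L\mathcal G$. The marginal distributions and the remaining canonical functions are unrestricted.

**Theorem 3** *Let $\mathcal F$ and $\mathcal G$ be classes with $\tau_4(\mathcal F),\tau_4(\mathcal G)>\tau_0>0$, and let $L$ exceed a constant depending only on $\tau_0$. There are $c,C,n_0$, depending only on $L$ and $\tau_0$, such that for $n\ge n_0$,*

$$c\Big\{r_n(\mathcal F)+\frac{\omega_n(\mathcal G)}{\log^5n}\Big\}\le\inf_{\check f}\sup_{P\in\mathcal P_L}E\,\ell(\check f)\le C\big\{r_n(\mathcal F)\log^{1/2}n+\omega_n(\mathcal G)\log^{3/2}n\big\}.$$

*The infimum is over all estimators based on $n$ observations.*

Both terms have a familiar meaning, which the proofs do not use. Up to logarithms, $r_n$ is the distribution-free rate of regression with noise (cf. Yang and Barron, 1999). Likewise, $\omega_n$ is the rate at which a function can be recovered from its exact values at $n$ random points (cf. Srebro et al., 2010). Every class satisfies $r_n^2\le\omega_n\le r_n$. The cost of not knowing $g$ can therefore be as small as the square of its regression error.

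Lemma 7 shows that $R_n$ and $\omega_n$ agree up to logarithms. The lower bound thus also shows that the term $R_n(\mathcal G)$ in Theorem 1 is necessary, up to logarithms, for every such class.

## 4. Examples

**Choice of kernel and regularization.** From $N$ observations, hold out three blocks of size $n=\lfloor N/\log N\rfloor$. On the rest, run kernel CCA for polynomially many choices of kernels and regularization coefficients, and center the estimates empirically. The coefficients are unrestricted. We need only one consistent choice in the list, so that $\ell_*\to0$.

Let $\mathcal G$ be the convex hull of $\pm1$ and the unit ball of $\mathcal H_Y$. Then $R_n(\mathcal G)\le2/\sqrt n$, and the weights solve a convex program with one quadratic and two linear constraints. If $T$ is compact and $g\in\mathcal H_Y$ up to a constant, Theorem 2 gives

$$\ell(\widehat f)\le(1+o_p(1))\,\ell_*+O_p(N^{-1/2}\log N).$$

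The choice is therefore asymptotically optimal whenever $\ell_*$ is of larger order than $N^{-1/2}\log N$. The auxiliary space $\mathcal H_Y$ needs no tuning. On $\mathbb R^d$ one can use the Laplace kernel, whose RKHS contains the Gaussian RKHS of every bandwidth.

**Polynomial complexity.** If $\tau_k(\mathcal F)\asymp k^{-a}$ and $\tau_k(\mathcal G)\asymp k^{-b}$, the minimax rate is $n^{-\min\{a/(2a+1),\,b\}}$ up to logarithms. This covers Hölder classes, where the exponent is smoothness divided by dimension. It also covers bounded Lipschitz classes on metric spaces whose packing numbers grow as a power.

**Neural networks in high dimension.** On $[-1,1]^d$, let $\mathcal G$ be the symmetric convex hull of the functions $(\theta^Ty+b)_+$ with $\|\theta\|_1+|b|\le1$. The contraction inequality gives $R_n(\mathcal G)\le C\sqrt{\log(2d)/n}$. Using the rows of a Hadamard matrix as points gives $\tau_k(\mathcal G)\ge1/(2\sqrt k)$ for powers of two $k\le d$.

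Suppose that $d\ge\sqrt n$ and $\log d=O(\log n)$. By Theorem 3 with the variables exchanged, the minimax error for $g$ is at least $cn^{-1/4}$. Nevertheless, $f$ is estimated at its own regression rate up to logarithms, and this rate may be as fast as $n^{-1/2}$.

## 5. Proof of the Main Theorems

We condition on the candidates, and write $[h]=\|h\|+s\|h\|_\infty$.

### 5.1 Accuracy of the Balancing Weights

**Lemma 4** *Let $h,v$ be fixed bounded functions of $(X,Y)$, and let $\mathbb P_n$ be the average over one block. Each of the following holds with probability at least $1-2e^{-ns^2}$:*

$$|(\mathbb P_n-E)hv|\le2s[h]\,\|v\|_\infty, \tag{8}$$

$$\big|(\mathbb P_nh^2)^{1/2}-\|h\|\big|\le2s\|h\|_\infty, \tag{9}$$

$$\sup_{w\in\mathcal G}|(\mathbb P_n-E)hw|\le4(R_n(\mathcal G)+s)[h]. \tag{10}$$

*In Eq. (10), the class may be on either space.*

**Proof** Eq. (8) is Bernstein's inequality. Applied to $h^2$, that inequality gives

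$$|\mathbb P_nh^2-\|h\|^2|\le\sqrt2s\|h\|_\infty\|h\|+s^2\|h\|_\infty^2/3.$$

Hence the left side of Eq. (9) is at most $(\sqrt2+1/\sqrt3)s\|h\|_\infty$.

By symmetrization, the supremum in Eq. (10) has expectation at most $2R_n(\mathcal G)E(\mathbb P_nh^2)^{1/2}\le2R_n(\mathcal G)\|h\|$. Bousquet's inequality with $\sigma=\|h\|$ and $b=2\|h\|_\infty$ finishes the proof. ■

**Lemma 5** *For fixed bounded functions $h,v$ on $\mathcal X$, with probability at least $1-Ce^{-ns^2}$,*

$$|\widehat Q(h,v)|\le(\|Uh\|+2s\|h\|_\infty)(\|Uv\|+4s\|v\|_\infty), \tag{11}$$

$$|\widehat Q(h,v)-\langle Uh,Uv\rangle|\le C[h]\,\{K(Uv)+s\|v\|_\infty\}. \tag{12}$$

*The constant $C$ is absolute.*

**Proof** Apply Eq. (10) to $h$ on $I_1$ and to $Uh$ on $I_2$. For $w\in\mathcal G$, both averages have expectation $\langle Uh,w\rangle$, so they differ by at most $8\beta[h]$. By Eq. (9), the quantities $[h]$ and $\|h\|_n+s\|h\|_\infty$ are within a factor of three of each other. The vector $(Uh(Y_i))_{i\in I_2}$ therefore satisfies Eq. (4).

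Write $\gamma=\gamma(h)$ and $|\gamma|^2=n^{-1}\sum\gamma_i^2$. Minimality and Eqs. (4), (9) and (10) give

$$|\gamma|\le\|Uh\|+2s\|h\|_\infty\le2[h],\qquad \sup_{w\in\mathcal G}\Big|\frac1n\sum_{I_2}\gamma_iw(Y_i)-\langle Uh,w\rangle\Big|\le76\beta[h]. \tag{13}$$

The weights depend only on block $I_1$ and on $(Y_i)_{i\in I_2}$. Given these data, the variables $v(X_i)$, $i\in I_2$, are independent with means $Uv(Y_i)$. By Hoeffding's inequality, with probability at least $1-2e^{-ns^2}$,

$$\Big|\widehat Q(h,v)-\frac1n\sum_{I_2}\gamma_i\,Uv(Y_i)\Big|\le\sqrt2s|\gamma|\,\|v\|_\infty. \tag{14}$$

The Cauchy–Schwarz inequality and Eq. (9) for $Uv$ now prove Eq. (11).

For Eq. (12), choose a nonrandom decomposition $Uv=tw+e$ with $w\in\mathcal G$ and $t\beta+\|e\|\le K(Uv)+s\|v\|_\infty$. By Eq. (9), the empirical norm of $e$ on $I_2$ is at most $\|e\|+2s(\|v\|_\infty+t)$. Eq. (13) then yields

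$$\Big|\frac1n\sum_{I_2}\gamma_i\,Uv(Y_i)-\langle Uh,Uv\rangle\Big|\le76t\beta[h]+2[h]\{\|e\|+2s(\|v\|_\infty+t)\}+\|h\|\|e\|.$$

Since $s\le\beta$, this and Eq. (14) prove Eq. (12). ■

### 5.2 Preliminary Lemmas

Let $\Gamma$ be the operator that vanishes on $1$ and $f$ and equals $(\rho^2I-U^*U)^{-1}$ on their orthogonal complement. By Eq. (1), $\|\Gamma\|\le1/\Delta$.

**Lemma 6** *Under the assumptions of Theorem 2, there is $\theta_n=o_p(1)$ such that, with probability tending to one, all $h\in\mathcal C-\mathcal C$ satisfy*

$$\|\tilde h-\Gamma h\|\le\theta_n[h],\qquad [\tilde h]\le C[h].$$

**Proof** Write $\Sigma=\Sigma_{XX}$, $J=J_X$ and $\widehat G=(\widehat\Sigma+\varepsilon I)^{-1/2}$. Let $E_1$ be the projection onto the leading eigenvector of $V^*V$, and put

$$W=V^*V-\rho^2E_1,\qquad F=-E_1+W(\rho^2I-W)^{-1}.$$

Then $F$ is compact, and comparison of eigenvalues gives $\Gamma h=\rho^{-2}(h-Eh+JFJ^*h)$.

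Define $\widehat F$ from $\widehat V$ in the same way. We have $n^{-1/4}\le\varepsilon\to0$, so Eq. (2) applies. Because the leading eigenvalue is simple and isolated, $\widehat\sigma_1\to\rho$ and $\|\widehat F-F\|\to0$ in probability.

The integral formula for the inverse square root gives

$$\|\widehat G-(\Sigma+\varepsilon I)^{-1/2}\|\le\varepsilon^{-3/2}\|\widehat\Sigma-\Sigma\|=O_p(n^{-1/8}).$$

The contractions $\Sigma^{1/2}(\Sigma+\varepsilon I)^{-1/2}$ converge strongly to the identity on the closed range of $\Sigma$, which contains the range of $F$. With $A=\Sigma^{1/2}\widehat G$, compactness of $F$ therefore implies

$$\|A\|\le1+o_p(1),\qquad \|A\widehat FA^*-F\|=o_p(1).$$

Let $\widehat m_h\in\mathcal H_X$ represent the covariance with $h$ on $I_0$. Its population version is $m_h=\Sigma^{1/2}J^*h$. Apply Eq. (10), with the class generated by $\pm1$ and the unit ball of $\mathcal H_X$, to each $h$ and to the constant $1$. A union bound shows that, with probability tending to one, the empirical mean element has error at most $Cs$ and $\|\widehat m_h-m_h\|_{\mathcal H_X}\le Cs[h]$ for all these $h$.

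The function in Eq. (6) is $\widehat\sigma_1^{-2}(h+w_h)$, where $w_h=\widehat G\widehat F\widehat G\widehat m_h$. Since $s\varepsilon^{-1/2}\to0$, we have $\widehat G\widehat m_h=A^*J^*h+o(1)[h]$ uniformly in $h$. Consequently,

$$\|w_h\|_\infty\le\|w_h\|_{\mathcal H_X}\le C\varepsilon^{-1/2}[h],\qquad \|w_h-Ew_h-JFJ^*h\|\le o_p(1)[h].$$

Finally, the empirical mean of $h+w_h$ differs from its expectation by at most $Cs([h]+\|w_h\|_{\mathcal H_X})=o(1)[h]$. Both assertions follow. ■

Let $N(t,\mathcal G)$ be the supremum, over probability measures $\mu$, of the covering number of $\mathcal G$ at radius $t$ in $L_2(\mu)$. Since $\tau_1=1$, both $r_n$ and $\omega_n$ are at least $n^{-1/2}$.

**Lemma 7** *There is an absolute constant $C$ such that every class satisfies*

$$\omega_n\le R_n\le C\omega_n\log^{3/2}n,\qquad \log N(t,\mathcal G)\le Cnr_n^2\log n\quad\text{for }t\ge Cr_n.$$

**Proof** Taking $a_i=\sqrt{n/k}$ at $k$ shattered points and $a_i=0$ elsewhere gives $\omega_n\le R_n$.

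By the Mendelson–Vershynin theorem, $\log N(t,\mathcal G)\le Ck(t)\log(2/t)$ for $t<1$, where $k(t)=\sup\{k:\tau_k\ge ct\}$. If $ct>r_n$, the definition of $r_n$ gives $k(t)\le nr_n^2$. This proves the entropy bound.

If $ct>\omega_n$, we similarly have $k(t)\le n\omega_n^2/(ct)^2$. Apply Dudley's bound with the measure $\mu=n^{-1}\sum a_i^2\delta_{y_i}$ and lower limit $t_0=\min\{1,2\omega_n/c\}$. This gives

$$R_n\le4t_0+C\omega_n\int_{t_0}^1t^{-1}\sqrt{\log(2/t)}\,dt\le C\omega_n\log^{3/2}n.\qquad■$$

### 5.3 Proof of the Main Theorems

**Proof of Theorem 1** Constants depend only on $B$ and $\Delta$. Put $\alpha=\ell_*+\delta$, so that $\alpha\ge s$. Since $\ell(\bar f)\le4B+1$, we may assume that $\alpha$ is below a small constant.

Apply Eq. (8) on $I_0$ to the first two moments of each member of $\mathcal C$. The best candidate is then retained. Its standardized version $a\in\mathcal A$, with the appropriate sign, satisfies $\|a-f\|\le C\alpha$. Moreover,

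$$|Eb|+\big|\|b\|^2-1\big|\le Cs\qquad(b\in\mathcal A). \tag{15}$$

Condition on $I_0$, and apply Lemmas 4 and 5 to all pairs with $h\in\mathcal A\cup(\mathcal A-\mathcal A)$ and $v\in\mathcal A\cup\{h\}$. There are $O(M^3)$ events in all, and $e^{-ns^2}=(Mn)^{-3}$. They hold together with probability at least $1-C/n$. For these $h$, Eq. (9) gives $[h]\le C(\|h\|_n+s)\le C'(\|h\|+s)$.

We have $K(Ua)\le K(g)+\|a-f\|\le C\alpha$. Eqs. (3) and (12) therefore imply

$$\widehat Q(h,a)=\rho^2\langle h,a\rangle+O(\alpha[h]). \tag{16}$$

In particular, $\widehat Q(a,a)\ge\rho^2-C\alpha$. Eqs. (11) and (15) give $\widehat Q(b,b)\le\rho^2+Cs$ for every $b\in\mathcal A$. Hence

$$|\widehat\rho^{\,2}-\rho^2|\le C\alpha. \tag{17}$$

By Eqs. (8), (16) and (17), the criterion in Eq. (5) is at most $C\alpha$ at $a$. The same bound then holds at $\bar f$ and at $-\bar f$.

Choose $b=\pm\bar f$ with $\langle a,b\rangle\ge0$, and put $h=a-b$. Linearity in the second argument gives

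$$S(h,h)=S(h,a)-S(h,b)\le C\alpha(\|h\|+s).$$

On the other hand, Eqs. (11) and (15) give $\widehat Q(h,h)\le(\|Th\|+Cs)^2$. With Eqs. (9) and (17), this yields

$$S(h,h)\ge\rho^2\|h\|^2-\|Th\|^2-C\alpha(\|h\|+s).$$

By Eq. (1), we conclude that $\Delta(\|h\|^2-\langle h,f\rangle^2)\le C\alpha(\|h\|+s)$.

It remains to bound the component of $h$ along $f$. By Eq. (15), $\|h\|^2\le3$ and

$$\langle h,f\rangle=\langle h,a\rangle+O(\alpha)=\tfrac12(\|h\|^2+\|a\|^2-\|b\|^2)+O(\alpha)=\tfrac12\|h\|^2+O(\alpha).$$

Thus $\langle h,f\rangle^2\le\frac34\|h\|^2+C\alpha(\|h\|+\alpha)$. It follows that $\|h\|^2\le C\alpha(\|h\|+\alpha)$, so $\|h\|\le C\alpha$ and $\ell(\bar f)\le C\alpha$. ■

**Proof of Theorem 2** The seminorms $K$ are $1$-Lipschitz. Since $\beta\to0$, they tend to zero on the span of $\mathcal G$, which is dense. They therefore tend to zero uniformly on compact sets. As $U$ is compact,

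$$\kappa_n=\sup_{\|v\|\le1}K(Uv)\to0.$$

Also $\delta\to0$, so $\alpha=\ell_*+\delta=o_p(1)$.

Work on the events of Theorem 1 and Lemma 6. For each $h=b-b'$ with $b,b'\in\mathcal C$, the function $\tilde h$ is determined by $I_0$. We may therefore also apply Lemmas 4 and 5 to $(h,b+b')$, and to $(h,v)$ and $(\tilde h,v)$ for all $v\in\mathcal A$. These are $O(M^3)$ further events.

Choose the sign of $(f,g)$ so that $e=\bar f-f$ has norm at most $C\alpha$, and put

$$\zeta=\delta+(\theta_n+\kappa_n+\alpha)\alpha.$$

Since $K(U\bar f)\le K(g)+\kappa_n\|e\|$, Eqs. (8) and (12) and Lemma 6 give

$$S(\tilde h,\bar f)=(\widehat\rho^{\,2}-\rho^2)\langle\tilde h,\bar f\rangle+\langle\tilde h,(\rho^2I-U^*U)e\rangle+O(\zeta[h]).$$

Because $\Gamma h\perp f$, we have $|\langle\tilde h,\bar f\rangle|\le C(\theta_n+\alpha)[h]$. By Eq. (17), the first term is $O(\zeta[h])$.

The second term is $\langle h,\Pi e\rangle+O(\theta_n\alpha[h])$, where $\Pi$ projects onto $\{1,f\}^\perp$. Eq. (15) and the identity $2\langle e,f\rangle=\|\bar f\|^2-1-\|e\|^2$ show that $\|e-\Pi e\|\le C(s+\alpha^2)$. Hence $S(\tilde h,\bar f)=\langle h,e\rangle+O(\zeta[h])$.

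The first two terms of $\widehat D(b,b')$ equal $\langle h,b+b'-2\bar f\rangle_n$. Using Eq. (8), we obtain, uniformly over $\mathcal C$,

$$\widehat D(b,b')=\|b-f\|^2-\|b'-f\|^2+O(\zeta[b-b']). \tag{18}$$

Let $a$ now denote the member of $\mathcal C$ nearest to $f$. Put $y=\|a-f\|\le\ell_*$ and $x=\|\widehat f-f\|$. By Eq. (18), the criterion in Eq. (7) is at most $C\zeta$ at $a$, and hence at $\widehat f$. Comparing $\widehat f$ with $a$ gives

$$x^2-y^2\le C\zeta(x+y+s).$$

If $x+y\ge s$, then $x\le y+2C\zeta$. Otherwise $x\le s\le\zeta$. Since $\zeta=\delta+o_p(1)(\ell_*+\delta)$, the theorem follows. ■

**Proof of Theorem 3**

*The upper bound.* Replacing $n$ by $\lfloor n/4\rfloor$ increases $r_n$ and $\omega_n$ by at most a constant factor. We may thus suppose that four blocks of size $n$ are available.

Put $t=C_1r_n(\mathcal F)\sqrt{\log n}$. As candidates, take a smallest $t$-net of $L\mathcal F$, with centers in $L\mathcal F$, for the empirical norm of the fourth block. Lemma 7 gives $\log M\le Cnr_n(\mathcal F)^2\log n$, so $s\le Ct$.

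Apply the norm comparison of Appendix A to $L\mathcal F-f$. For large $C_1$, it shows that $\ell_*\le3t$ with probability at least $1-C/n$. Theorem 1 with $B=L$ then gives $E\,\ell(\bar f)\le C(t+R_n(\mathcal G))$, because the loss is bounded on the exceptional event. Lemma 7 completes the upper bound.

*The lower bound $r_n(\mathcal F)$.* From here on, constants depend only on $\tau_0$. Let $4\le k\le n$ with $\tau_k(\mathcal F)>0$, and put $\eta=\min\{\tau_k(\mathcal F),\sqrt{k/n}\}$. Lemma 8, applied to $\mathcal F$, gives three anchor points, $m=\lfloor k/4\rfloor$ other points $x_j$, and a function $f_0$.

Give each anchor probability $1/6$ and each $x_j$ probability $1/(2m)$. For $\xi\in\{\pm1\}^m$, let $u_\xi$ equal $f_0$ at the anchors and $f_0(x_j)+\eta\xi_j$ at $x_j$. Let $Y$ take two values shattered by $\mathcal G$ at scale $\tau_0$, coded as $\pm1$. Set $E[Y\mid X]=\kappa u_\xi(X)$, where the constant $\kappa>0$ ensures $|\kappa u_\xi|\le1/2$.

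The operator $T$ has rank one, and its canonical function $f_\xi$ is the standardization of $u_\xi$. Since $\operatorname{Var}u_\xi\ge1/2$, we have $\rho^2\ge\kappa^2/2$. By Lemma 8, these laws belong to $\mathcal P_L$ for large $L$.

All $u_\xi$ agree at the anchors, where they have mean zero and variance one. Comparing $f_\xi$ with $\pm f_{\xi'}$ there bounds the difference of their standardizing coefficients by $C\|f_\xi\mp f_{\xi'}\|$. Hence

$$\|u_\xi-u_{\xi'}\|\le C\min_\pm\|f_\xi\mp f_{\xi'}\|.$$

Given $\check f$, choose $\check\xi$ so that $\pm f_{\check\xi}$ is nearest to it. If $H$ is the Hamming distance from $\check\xi$ to $\xi$, then $\eta\sqrt{H/m}\le C\ell(\check f)$.

For neighboring sign vectors, the Kullback–Leibler divergence between the laws of the sample is at most $Cn\eta^2/m\le C$. Assouad's lemma gives $\max_\xi EH\ge cm$, and so $\max_\xi E\,\ell(\check f)\ge c\eta$. The case $k=4$ gives the lower bound $c/\sqrt n$, which also covers $k<4$.

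*The lower bound $\omega_n(\mathcal G)$: construction.* By the bound $c/\sqrt n$, we may assume that $\omega_n(\mathcal G)\ge n^{-1/2}\log^5n$. Choose $k$ attaining $\omega_n(\mathcal G)$, and put $\eta=\tau_k(\mathcal G)$. Then $\eta\sqrt k\ge\log^5n$. Lemma 8 gives anchors $z_1,z_2,z_3$, points $y_1,\dots,y_m$, and a function $g_0$. Fix a constant $\kappa>0$ with $\kappa(\|g_0\|_\infty+1)\le1/2$, and put

$$\nu=\kappa^2/3,\qquad \mu=m/(2n)\le1/8.$$

Let $X$ take four values $x_1,\dots,x_4$ shattered by $\mathcal F$ at scale $\tau_0$. On these points define

$$e_1=(1,-1,0,0),\qquad e_2=(0,0,1,-1),\qquad e_3=(0,0,1,1).$$

A distribution on the four points is determined by the means of these three functions.

Given $w_j\in[0,1]$ and signs $\xi_j,\xi_j'$, put $u_j=g_0(y_j)+\eta\xi_j$. Define a finite measure $\Lambda$ on $\mathcal X\times\mathcal Y$ by the following table, and let $P$ be its normalization.

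| Value of $Y$ | Mass | Conditional means of $(e_1,e_2,e_3)$ |
|---|---|---|
| $z_i$ | $1/3$ | $(\kappa g_0(z_i),\,0,\,0)$ |
| $y_j$ | $w_j/(2n)$ | $(\kappa u_j,\,\nu\xi_j',\,\nu)$ |

Let $D=\lceil\log n\rceil$, and take $\psi$ and $q\asymp D^{-4}$ from Lemma 9. Define two priors, indexed by $\pm$, under which the triples $(w_j,\xi_j,\xi_j')$ are independent. The variable $w_j$ is uniform on $[0,1]$, and

$$\Pr\nolimits_\pm(\xi_j,\xi_j'\mid w_j)=\tfrac14\{1\pm\psi(w_j)\xi_j\xi_j'\}.$$

*Separation of the canonical functions.* Put $\sigma=\eta q$, and write $\operatorname{av}(v)=m^{-1}\sum_jw_jv_j$. We have $\sigma\to0$ and $m^{-1/2}=O(\sigma/\log n)$. Since $\sum_jg_0(y_j)=0$, Chebyshev's inequality shows that, with prior probability tending to one,

$$\operatorname{av}(1)=\tfrac12+o(\sigma),\quad \operatorname{av}(u)=o(\sigma),\quad \operatorname{av}(\xi')=o(\sigma),\quad \operatorname{av}(u\xi')=\pm\sigma+o(\sigma). \tag{19}$$

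For $x\in\{x_1,x_2\}$, the conditional law of $Y$ has weights proportional to

$$\tfrac13\{1+e_1(x)\kappa g_0(z_i)\}\ \text{ at }z_i,\qquad \frac{\mu w_j}{m}\{1-\nu+e_1(x)\kappa u_j\}\ \text{ at }y_j.$$

For $x\in\{x_3,x_4\}$, it has weights proportional to $w_j\{1+e_2(x)\xi_j'\}$ at $y_j$. Put

$$Z=1+\mu(1-\nu)\operatorname{av}(1),\qquad \lambda=\kappa^2\{1+\mu\operatorname{av}(u^2)\}/Z.$$

Then $1\le Z\le9/8$ and $2\nu\le\lambda\le C$. Averaging the last column of the table with the above weights, and using Eq. (19), we find that modulo constant functions

$$U^*Ue_1=\lambda e_1\pm2\kappa\sigma e_2+o(\sigma),\qquad U^*Ue_2=\nu e_2+O(\sigma),\qquad U^*Ue_3=(\nu/Z)e_3+O(\sigma).$$

The errors are measured in the supremum norm.

This is an $O(\sigma)$ perturbation of a diagonal $3\times3$ matrix whose largest entry exceeds the others by at least $\nu$. The gap is therefore at least $\nu/2$ for large $n$. First-order perturbation shows that $f$ is the standardization of

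$$e_1+\theta e_2+\theta'e_3,\qquad \theta=\pm\frac{2\kappa\sigma}{\lambda-\nu}+o(\sigma),\quad \theta'=o(\sigma).$$

This function is bounded, and its variance is bounded below. Its image under $U$ is $\kappa g_0$ plus a function bounded by $C\eta$. By Lemma 8, $P\in\mathcal P_L$ for large $L$.

The points $x_1,x_2$ have probabilities of order one, and $x_3,x_4$ have probabilities of order $\mu$. Thus, if $\ell(\check f)\le c\sigma\sqrt\mu$, the sign of

$$\{\check f(x_1)-\check f(x_2)\}\{\check f(x_3)-\check f(x_4)\}$$

identifies the prior.

*Closeness of the two mixtures.* Suppose that we observe a Poisson process with intensity $2n\Lambda$. With probability tending to one it has at least $n$ points, and then it supplies an i.i.d. sample of size $n$ from $P$. Under either prior, the data at different values of $Y$ are independent. The data at the anchors have the same law under both priors.

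At $y_j$, list the observed values of $X$ in random order. The two probabilities of a list $(t_1,\dots,t_l)$ differ by

$$\frac1{2\,l!}\Big(\int_0^1\psi(w)e^{-w}w^l\,dw\Big)\sum_{\xi,\xi'=\pm1}\xi\xi'\prod_{i=1}^lp_j(t_i\mid\xi,\xi'),$$

where $p_j$ is the conditional law in the table. Since $p_j$ is affine in $(\xi,\xi')$, the sum vanishes for $l\le1$. By Lemma 9, the integral vanishes for $2\le l\le D$. A count above $D$ has probability at most $1/(D+1)!$.

The two mixtures are therefore within total variation distance $m/(D+1)!\to0$, and every test has average error at least $1/2-o(1)$. It follows that

$$\sup_{P\in\mathcal P_L}E\,\ell(\check f)\ge c\sigma\sqrt\mu\ge c\,\omega_n(\mathcal G)/\log^4n.$$

Together with the first lower bound, this proves the theorem. ■

## 6. Concluding Remarks

The kernel and the regularization coefficient of kernel CCA can be chosen from held-out data as well as an oracle would choose them, up to an explicit remainder. The same construction gives the minimax rate of nonlinear CCA for general convex function classes.

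These results concern the criteria of Section 2.3, and do not cover the leave-one-out correlation of Leurgans et al. (1993). We have treated only the first canonical function, and have assumed a known bound on it. The rules have not been tested numerically, and the constant in Eq. (4) was chosen for the proof.

Two further questions concern Theorem 3. One is to close the logarithmic gap between its bounds. The other is computational. Its estimator searches a net of $\mathcal F$, which may be exponentially large, and it would be useful to know for which classes the rate can be attained in polynomial time.

## Appendix A. Basics from Empirical Process Theory

**Bernstein's and Bousquet's inequalities.** Suppose that $E\phi=0$, $E\phi^2\le\sigma^2$ and $|\phi|\le b$. With probability at least $1-2e^{-x}$,

$$|\mathbb P_n\phi|\le\sigma\sqrt{2x/n}+bx/(3n).$$

If $Z$ is the supremum of $|\mathbb P_n\phi|$ over a countable family of such functions, then with probability at least $1-e^{-x}$ (Bousquet, 2002),

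$$Z\le2EZ+\sigma\sqrt{2x/n}+4bx/(3n).$$

**Entropy and shattering** (Mendelson and Vershynin, 2003, Theorem 1). A set of functions bounded by one satisfies $N(t)\le(2/t)^{C\operatorname{fat}(ct)}$ for $0<t<1$. Here $\operatorname{fat}$ is the fat-shattering dimension, and the constants are absolute.

If a convex symmetric set shatters $k$ points with margin $t$ on each side, then half-differences of its members realize every sign pattern with absolute values at least $t$. By convexity, its restriction contains $[-t,t]^k$. This gives the form used in Lemma 7.

**Dudley's bound** (see Srebro et al., 2010). Let a subset of $\mathbb R^n$ lie in the unit ball of the norm $(n^{-1}\sum v_i^2)^{1/2}$ and have covering numbers $N(t)$ in this norm. For $0<t_0\le1$,

$$E\sup_v\frac1n\sum_i\epsilon_iv_i\le4t_0+\frac{12}{\sqrt n}\int_{t_0}^1\sqrt{\log N(t)}\,dt.$$

**Norm comparison** (Györfi et al., 2002, Theorem 11.2). For a set $\mathcal W$ of functions bounded by $b$,

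$$\Pr\big\{\exists v\in\mathcal W:\ \|v\|>2(\mathbb P_nv^2)^{1/2}+t\big\}\le3N(\sqrt2t/24,\mathcal W)\,e^{-nt^2/(288b^2)}.$$

**Assouad's lemma** (Tsybakov, 2009, Theorem 2.12). Suppose that laws indexed by $\{\pm1\}^m$ have Kullback–Leibler divergence at most $A$ between neighbors. Then every estimator of the index has maximal expected Hamming error at least $me^{-A}/4$.

## Appendix B. Lemmas Used in the Proofs

**Lemma 8** *Let $\mathcal G$ be a class with $\tau_4>\tau_0$. Let $k\ge4$, $\tau_k>0$ and $m=\lfloor k/4\rfloor$. There are distinct points $z_1,z_2,z_3,y_1,\dots,y_m$ such that every function on them bounded by $\tau_k$ is the restriction of a member of $C\mathcal G$. There is also $g_0\in C\mathcal G$ with*

$$\sum_ig_0(z_i)=0,\qquad \frac13\sum_ig_0(z_i)^2=1,\qquad \sum_jg_0(y_j)=0.$$

*The constant $C$ depends only on $\tau_0$.*

**Proof** Choose three anchors $z_i$ shattered at scale $\tau_0$, and $k$ points shattered at scale $\tau=\tau_k/2$. For a finitely supported signed measure $\pi$, put $\|\pi\|_*=\sup_{w\in\mathcal G}\int w\,d\pi$. Measures on the $k$ points satisfy $\|\pi\|_*\ge\tau\|\pi\|_1$.

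Take four disjoint groups of $m$ of these points. We claim that, for one group,

$$\|\pi+\pi'\|_*\ge\tau\|\pi\|_1$$

for all $\pi$ on the group and all $\pi'$ on the anchors. Otherwise, each group has measures $\pi_l,\pi_l'$ with $\|\pi_l\|_1=1$ and $\|\pi_l+\pi_l'\|_*<\tau$. The four measures $\pi_l'$ satisfy a nontrivial relation $\sum t_l\pi_l'=0$. Then

$$\Big\|\sum t_l\pi_l\Big\|_*<\tau\sum|t_l|=\tau\Big\|\sum t_l\pi_l\Big\|_1,$$

which is a contradiction.

Let $y_1,\dots,y_m$ be this group. The claim implies that it contains no anchor. It also gives

$$\tau_0\|\pi'\|_1\le\|\pi'\|_*\le\|\pi+\pi'\|_*+\|\pi\|_1\le(2/\tau)\|\pi+\pi'\|_*.$$

Hence $\|\pi+\pi'\|_*\ge(\tau_0\tau/3)\|\pi+\pi'\|_1$. By convex separation, the restriction of $\mathcal G$ to all $m+3$ points contains the open cube of half-side $\tau_0\tau/3$. This proves the first assertion.

Finally, choose $v_1,v_2,v_3\in\mathcal G$ with $v_l(z_i)=\tau_0$ for $i=l$ and $v_l(z_i)=0$ otherwise. Some nonzero linear combination satisfies the two homogeneous conditions on $g_0$. After normalization, its coefficients are at most $\sqrt3/\tau_0$ in absolute value. ■

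**Lemma 9** *For every large integer $D$, there is $\psi:[0,1]\to[-1,1]$ such that*

$$\int_0^1\psi(w)e^{-w}w^l\,dw=0\quad(2\le l\le D),\qquad q:=\int_0^1w\psi(w)\,dw\asymp D^{-4}.$$

**Proof** Let $p$ be the residual of the function $w$ after projection onto $w^2,\dots,w^D$ in $L_2[0,1]$. The Müntz distance formula (Borwein and Erdélyi, 1995, Section 4.2) gives

$$\|p\|_2=\frac1{\sqrt3}\prod_{l=2}^D\frac{l-1}{l+2}=\frac{2\sqrt3}{D(D+1)(D+2)}.$$

Expansion in Legendre polynomials gives $\|p\|_\infty\le(D+1)\|p\|_2$. Thus $\psi(w)=e^{w-1}p(w)/\{(D+1)\|p\|_2\}$ is bounded by one and has the required orthogonality.

In the power series of $we^w$, the terms of degrees $2,\dots,D$ are orthogonal to $p$. Since $\int wp=\|p\|_2^2$, we obtain

$$q=\frac{\|p\|_2}{e(D+1)}+O(1/D!)\asymp D^{-4}.\qquad■$$
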